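# A Short Proof of the Strong Consistency of Online Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sliced inverse regression tracks the central subspace by taking one gradient step on the current kernel matrix whenever an observation arrives. Cai, Li and Zhu (2020) stated that this learner is strongly consistent. We give an elementary and self-contained proof, which covers every structural dimension at once and keeps the data-driven initial value. A deterministic inequality shows that the learner can fail only by meeting a subspace of slowly growing vectors. Reordering a few late observations shows that this event has probability zero. The proof uses no stochastic approximation theory and no rate of convergence. It requires neither distinct eigenvalues nor moments beyond the second.

**Keywords:** Central subspace, exchangeability, gradient descent, online learning, sliced inverse regression.

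## 1. Introduction

When high dimensional observations arrive in a stream, it is natural to reduce their dimension as they come. Let $Y\in\mathbb R$ be a response and $\mathbf x\in\mathbb R^p$ a vector of covariates. The column space of a matrix $\mathbf B$ is called *sufficient* if

$$Y\perp\!\!\!\perp \mathbf x\mid \mathbf B^\top\mathbf x. \tag{1}$$

The sufficient subspace of smallest dimension is the central subspace $\mathcal S_{Y|\mathbf x}$, and its dimension is denoted by $K$. Sliced inverse regression (Li, 1991) recovers it as the column space of a kernel matrix $\mathbf M$. Cai, Li and Zhu (2020) update an estimate $\widehat{\mathbf M}_t$ recursively and feed it into the iteration of Oja and Karhunen (1985). Their main result, Theorem 3 of that paper, is that the resulting subspace converges almost surely to $\mathrm{span}(\mathbf M)$.

Their argument compares the iteration with a differential equation through a theorem of Kushner and Clark (1978). It then imports a stability analysis of that equation and argues that the iterates return to a domain of attraction infinitely often. The case $K>1$ is referred to Oja and Karhunen (1985). The recurrence step requires $\widehat{\mathbf M}_t-\mathbf M$ to exceed a fixed size with probability bounded away from zero, which a consistent estimate cannot do. That step therefore has to be replaced. Cheng, Cui and Xu (2020) also take the differential equation route, for a sparse variant of the method.

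The closest other work is that of Monnez and Skiredj (2021), who prove almost sure convergence of Oja-type processes driven by convergent, dependent matrices. As we understand it, their process starts from a random point independent of the data. Such a start is also assumed in the saddle avoidance theorem of Qiu et al. (2026). The theorems of Pemantle (1990) and Brandière and Duflo (1996) allow any start, but require martingale noise that excites the unstable directions. In the present problem the start is computed from the data, and the error $\widehat{\mathbf M}_t-\mathbf M$ is serially dependent, tends to zero and may be degenerate. We know of no earlier complete proof in this setting.

Our proof rests on two facts: the iteration is linear once the normalization is dropped, and $\widehat{\mathbf M}_t$ does not depend on the order of the first $t$ observations. The first gives a dichotomy of the Poincaré–Perron type (see Coffman, 1964), which we derive from one scalar inequality. For an independent random start this is already the whole proof. The second handles a start computed from the data, through the approximation device behind the zero–one law of Hewitt and Savage (1955). Our use of higher derivatives for degenerate noise is similar in spirit to Norris (1986). No result of these papers is invoked. From probability we need only the strong law of large numbers, the Borel–Cantelli lemmas and Lévy's upward theorem.

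Section 2 describes the learner and states the theorem. Section 3 shows by an example why the central subspace must be well defined, and Section 4 concludes. The proofs are in the appendices.

## 2. Online Sliced Inverse Regression

Fix slices $I_1,\ldots,I_H$ that partition the range of $Y$. Put $\mathbf y=\{\mathbb 1(Y\in I_1),\ldots,\mathbb 1(Y\in I_H)\}^\top$ and $\boldsymbol\Sigma=\mathrm{cov}(\mathbf x)$. The kernel matrix is

$$\mathbf M=\mathbf m\mathbf m^\top,\qquad \mathbf m=\boldsymbol\Sigma^{-1}\mathrm{cov}(\mathbf x,\mathbf y).$$

We work throughout in the setting of Cai, Li and Zhu (2020). Thus $\boldsymbol\Sigma$ is finite and invertible, and the central subspace is well defined and equal to $\mathrm{span}(\mathbf M)$. Explicitly,

$$\mathrm{rank}(\mathbf M)=K,\ \text{ and }\mathrm{span}(\mathbf M)\text{ is the only sufficient subspace of dimension at most }K. \tag{2}$$

We take $1\le K<p$, the other cases being trivial. Let $\mathbf P$ be the orthogonal projection onto $\mathrm{span}(\mathbf M)$.

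### 2.1 The Kernel Matrix as a Function of a Sample Mean

Let $\widetilde{\mathbf x}=(1,\mathbf x^\top)^\top$ and $\boldsymbol\zeta=(\widetilde{\mathbf x}\widetilde{\mathbf x}^\top,\widetilde{\mathbf x}\mathbf y^\top)$, and let $\mathcal L$ be the linear span of the support of $\boldsymbol\zeta$. For $\boldsymbol\theta=(\mathbf G,\mathbf D)\in\mathcal L$ with $\mathbf G$ invertible, let $\mathbf m(\boldsymbol\theta)$ consist of the last $p$ rows of the least squares coefficient $\mathbf G^{-1}\mathbf D$. Define $F(\boldsymbol\theta)=\mathbf m(\boldsymbol\theta)\mathbf m(\boldsymbol\theta)^\top$. The kernel matrix and its online estimate are then

$$\mathbf M=F(\boldsymbol\theta_0),\quad \widehat{\mathbf M}_t=F(\boldsymbol\theta_t),\qquad\text{where }\ \boldsymbol\theta_0=\mathbb E\boldsymbol\zeta,\quad \boldsymbol\theta_t=t^{-1}\sum_{i=1}^t\boldsymbol\zeta_i .$$

The map $F$ is rational, and $F(c\boldsymbol\theta)=F(\boldsymbol\theta)$ for $c\ne0$. By the strong law, $\widehat{\mathbf M}_t\to\mathbf M$ almost surely.

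### 2.2 Convergence of the Gradient Descent Learner

The learner starts after a pilot sample of size $n$ whose sample covariance matrix is invertible. We allow $n$ to be a finite stopping time, so the pilot sample can be prolonged until this holds.

**Algorithm 1** Online sliced inverse regression by gradient descent (Cai, Li and Zhu, 2020)

1. Let $\widehat{\mathbf B}_n$ consist of $K$ leading orthonormal eigenvectors of $\widehat{\mathbf M}_n$.
2. For $t\ge n$, obtain $\widehat{\mathbf B}_{t+1}$ by orthonormalizing the columns of $\mathbf A_t\widehat{\mathbf B}_t$, where $\mathbf A_t=\mathbf I+\gamma_{t+1}\widehat{\mathbf M}_t$.

We keep the original labels of the two conditions that we use.

(C2) The pairs $(\mathbf x_t,Y_t)$ are independent copies of $(\mathbf x,Y)$.

(C5) The step sizes are $\gamma_t=C/t$ for a constant $C>0$.

**Theorem 1** *Under (C2) and (C5), $\widehat{\mathbf B}_t\widehat{\mathbf B}_t^\top\to\mathbf P$ almost surely. That is, the column space of $\widehat{\mathbf B}_t$ converges almost surely to that of $\mathbf M$. Unless $\mathbf y$ is almost surely an affine function of $\mathbf x$, the same holds for every orthonormal $p\times K$ initial value determined by the pilot sample.*

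The first assertion is Theorem 3 of Cai, Li and Zhu (2020). Their condition (C3), that the nonzero eigenvalues of $\mathbf M$ are distinct, is not needed. Their linearity condition (C4) serves only to place $\mathrm{span}(\mathbf M)$ in the central subspace, which is recorded in (2). Of (C5) we use only $\gamma_t>0$ and $t\gamma_t\to C$, so the step counter may also be restarted after the pilot sample.

The proof has three parts. Lemma 2 shows that $\frac12\|\widehat{\mathbf B}_t\widehat{\mathbf B}_t^\top-\mathbf P\|_F^2$ tends to an integer $\delta$, the number of directions that the learner misses. Lemma 3 shows that $\delta$ can be positive only if some entry $\mathbf u^\top F\mathbf v$ does not respond to the data at all. Lemma 4 shows that no such entry exists unless least squares fits exactly, in which case the initial value is already correct.

## 3. An Example

Uniqueness of the central subspace is customarily assumed, but it can fail (Cook, 1998). We show that a proof of Theorem 1 has to use (2).

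Let $\mathbf x$ be uniform on $\{\mathbf e_1,-\mathbf e_1,\mathbf e_2,\mathbf e_3\}\subset\mathbb R^3$. Let $Y=1$ at $\mathbf e_1$ and $Y=2$ at $-\mathbf e_1$. At the other two points let $Y$ be $3$ or $4$ with equal probability. Each value of $Y$ is a slice. Once all four points have been seen, least squares interpolates the four group means, so

$$\mathbf m(\boldsymbol\theta_t)=\begin{pmatrix}1/2&-1/2&0&0\\-1/2&-1/2&a_t&1-a_t\\-1/2&-1/2&b_t&1-b_t\end{pmatrix}.$$

Here $a_t$ and $b_t$ are the frequencies of $Y=3$ at $\mathbf e_2$ and $\mathbf e_3$. Setting both to $1/2$ shows that $\mathbf M$ has eigenvalues $2,1/2,0$ and the same column space as $\mathbf B=(\mathbf e_1,\mathbf e_2+\mathbf e_3)$. This $\mathbf B$ satisfies (1), and $\mathbb E(\mathbf x\mid\mathbf B^\top\mathbf x)=\mathbf P\mathbf x$. Hence (C3) and (C4) hold as well.

For any $n\ge4$, with positive probability the pilot sample contains all four points and gives $a_n=1$, $b_n=0$. Then $\widehat{\mathbf M}_n$ has eigenvalue $1/2$ along $\mathbf e_1$ and eigenvalues $2$ and $1$ on $\mathrm{span}(\mathbf e_2,\mathbf e_3)$. The learner with two columns starts in this plane. It never leaves, because the first row of $\mathbf m(\boldsymbol\theta_t)$ is always orthogonal to the other two.

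What fails here is (2): every linear combination that separates the four points is sufficient on its own.

## 4. Concluding Remarks

Two common cases need only part of the proof. Suppose first that the initial subspace is drawn uniformly and independently of the data. It almost surely meets the subspace $\mathcal N_n$ of Lemma 2 only at zero, so that lemma alone proves consistency. This applies to any strongly consistent, positive semidefinite estimate of $\mathbf M$.

Suppose next that $\mathbf x$ has a density. Then Lemma 3 is needed only for $j=1$, a single exchange of neighboring observations, and Lemma 4 reduces to the remark that follows it. The rest of the argument is there to cover every distribution that the theorem allows.

We have not considered the perturbation algorithm, the other learner proposed by Cai, Li and Zhu (2020).

## Appendix A. Technical Lemmas

The first lemma is deterministic. Each $\mathbf A_t$ is positive definite, hence invertible. We say that vectors or subspaces *evolve* if each is the image under $\mathbf A_t$ of the one before. Orthonormalization does not change a column space, so $\mathcal S_t=\mathrm{span}(\widehat{\mathbf B}_t)$ evolves.

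Put $f(\mathbf w)=\|\mathbf P\mathbf w\|^2/\|\mathbf w\|^2$. An evolving subspace is *slow* if $f\to0$ uniformly on its nonzero vectors as $t\to\infty$, and *fast* if $f\to1$ uniformly on them.

**Lemma 2** *Suppose $\widehat{\mathbf M}_t\to\mathbf M$, $0<\gamma_t\to0$ and $\sum\gamma_t=\infty$. There is a slow evolving subspace $\mathcal N_t$, of dimension at most $p-K$ and determined by $\mathbf A_t,\mathbf A_{t+1},\ldots$, such that every evolving subspace meeting it only at zero is fast. Moreover,*

$$\|\widehat{\mathbf B}_t\widehat{\mathbf B}_t^\top-\mathbf P\|_F^2\to2\delta,\qquad\text{where }\delta=\dim(\mathcal S_t\cap\mathcal N_t)\text{ does not depend on }t. \tag{3}$$

*Proof* Let $\lambda$ be the smallest positive eigenvalue of $\mathbf M$. For a nonzero evolving vector $\mathbf w_t$, put $f_t=f(\mathbf w_t)$ and $q_t=\mathbf w_t^\top\mathbf M\mathbf w_t/\|\mathbf w_t\|^2$, so that $\lambda f_t\le q_t\le\|\mathbf M\|f_t$. Since $\mathbf P\mathbf M=\mathbf M$,

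$$\frac{\|\mathbf w_{t+1}\|^2}{\|\mathbf w_t\|^2}=1+2\gamma_{t+1}\{q_t+o(1)\},\qquad \frac{\|\mathbf P\mathbf w_{t+1}\|^2}{\|\mathbf w_t\|^2}=f_t+2\gamma_{t+1}\{q_t+o(1)\}, \tag{4}$$

uniformly in $\mathbf w_t$. Dividing gives

$$f_{t+1}-f_t=2\gamma_{t+1}\{q_t(1-f_t)+o(1)\}\ \ge\ 2\gamma_{t+1}\{\lambda f_t(1-f_t)-o(1)\}.$$

Fix $0<\eta<1/3$. From some time $T$ on, the same for all vectors, a step changes $f_t$ by at most $\eta$, and raises it by at least $\lambda\eta\gamma_{t+1}$ whenever $f_t\in[\eta,1-\eta]$. Therefore

$$f_t\ge\eta\ \text{ at some }t\ge T\quad\Longrightarrow\quad f_{t'}\ge1-2\eta\ \text{ whenever }\lambda\eta(\gamma_{t+1}+\cdots+\gamma_{t'})\ge1. \tag{5}$$

As $\eta$ is arbitrary, either $f_t\to0$ or $f_t\to1$. By (4), the ratio $\log\|\mathbf w_t\|/\sum_{i\le t}\gamma_i$ tends to $0$ in the first case and has lower limit at least $\lambda$ in the second. A sum of two vectors of the first kind thus cannot be of the second kind. So the vectors of the first kind, together with zero, form an evolving subspace $\mathcal N_t$.

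By (5), all nonzero vectors of $\mathcal N_t$ have $f<\eta$ for $t\ge T$. Hence $\mathcal N_t$ is slow. It then meets $\mathrm{span}(\mathbf M)$ only at zero, so its dimension is at most $p-K$.

Let $\mathcal W_t$ evolve, with $\mathcal W_t\cap\mathcal N_t=\{\mathbf 0\}$. The open sets $\{\mathbf w_n:f_t>\eta\}$, $t\ge T$, cover the unit sphere of $\mathcal W_n$, so finitely many of them do. By (5), $f\ge1-2\eta$ on $\mathcal W_t\setminus\{\mathbf 0\}$ for all large $t$. Thus $\mathcal W_t$ is fast.

Finally, write $\mathcal S_t=(\mathcal S_t\cap\mathcal N_t)\oplus\mathcal W_t$ with $\mathcal W_t$ evolving. One summand is slow and the other is fast, so they are asymptotically orthogonal and $\mathrm{tr}(\widehat{\mathbf B}_t^\top\mathbf P\widehat{\mathbf B}_t)\to K-\delta$. The left side of (3) is $2K$ minus twice this trace. ■

By (3), $\delta$ is a measurable function of the data stream, with values in $\{0,\ldots,K\}$.

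**Lemma 3** *Assume (C2) and (C5), and let $\widehat{\mathbf B}_n$ be determined by the pilot sample. If $\Pr(\delta\ge1)>0$, there are unit vectors $\mathbf u\in\mathrm{span}(\mathbf M)$ and $\mathbf v\in\ker(\mathbf M)$ such that*

$$\mathbf u^\top F(\boldsymbol\theta)\mathbf v=0\quad\text{for all }\boldsymbol\theta\in\mathcal L\text{ near }\boldsymbol\theta_0. \tag{6}$$

*Proof* **Step 1: late observations can be reordered without changing $\delta$.** Choose finitely many support points of $\boldsymbol\zeta$ with the same affine hull as the whole support. List them periodically as $\mathbf z_1,\mathbf z_2,\ldots$. Consider two properties of a time $t$ and a length $k$:

(a) no permutation of observations $t+1,\ldots,t+k$ changes $\delta$;

(b) $\|\boldsymbol\zeta_{t+i}-\mathbf z_i\|<1/k$ for $i=1,\ldots,k$.

Let $\delta_t$ be the conditional expectation of $\delta$ given the first $t$ observations. Lévy's upward theorem gives $\mathbb E|\delta-\delta_t|\to0$. A permutation as in (a) preserves both $\delta_t$ and the law of the stream. It therefore changes the integer $\delta$ with probability at most $2\mathbb E|\delta-\delta_t|$.

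For fixed $k$, choose times at least $k$ apart along which these bounds are summable. Along these times the events (b) are independent and have the same positive probability. By the two Borel–Cantelli lemmas, (a) and (b) almost surely hold together infinitely often.

We may thus fix one stream with $\delta\ge1$ and $\boldsymbol\theta_t\to\boldsymbol\theta_0$, and times $t_k\to\infty$ such that $(t_k,k)$ satisfies (a) and (b). From now on $t$ runs through these times. Then $\boldsymbol\zeta_{t+i}\to\mathbf z_i$ for each $i$, and (a) eventually holds for each fixed $k$.

**Step 2: a determinant vanishes under every reordering.** Put $r=K-\delta<K$. Let $\mathbf W_t$ be an orthonormal basis of the $r$-dimensional fast summand $\mathcal W_t$ of $\mathcal S_t$, and let $\mathbf v_t$ be a unit vector in $\mathcal S_t\cap\mathcal N_t$. After passing to a subsequence,

$$\mathbf R_t=(\mathbf W_t,\mathbf v_t)\to(\mathbf W,\mathbf v),\qquad \mathrm{span}(\mathbf W)\subset\mathrm{span}(\mathbf M),\quad\mathbf v\in\ker(\mathbf M).$$

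Choose a unit vector $\mathbf u\in\mathrm{span}(\mathbf M)$ orthogonal to $\mathbf W$. Let $\mathbf L_t$ be the projection of the columns of $(\mathbf W,\mathbf u)$ onto $\mathcal N_t^\perp$. Since $\mathcal N_t$ is slow, $\mathbf L_t\to(\mathbf W,\mathbf u)$, and so $\mathbf L_t^\top\mathbf R_t\to\mathrm{diag}(\mathbf I_r,0)$.

Fix $k$ and let $\boldsymbol\Phi_t=\mathbf A_{t+k-1}\cdots\mathbf A_t$. Let $\boldsymbol\Phi_t'$ be the same product after a permutation as in (a). For large $t$ the permutation leaves $\mathcal S_t$ unchanged. It also leaves all sample means from time $t+k$ on unchanged, and hence also $\mathcal N_{t+k}=\boldsymbol\Phi_t\mathcal N_t$. By (a), $\boldsymbol\Phi_t^{-1}\boldsymbol\Phi_t'$ maps a $\delta$-dimensional subspace of $\mathcal S_t$ into $\mathcal N_t$. Thus $\mathbf L_t^\top\boldsymbol\Phi_t^{-1}\boldsymbol\Phi_t'$ has rank at most $r$ on $\mathcal S_t$. As the $r+1$ columns of $\mathbf R_t$ lie in $\mathcal S_t$,

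$$\det(\mathbf L_t^\top\boldsymbol\Phi_t^{-1}\boldsymbol\Phi_t'\mathbf R_t)=0. \tag{7}$$

**Step 3: $j$ exchanges give the $j$-th derivative.** Let $\mathbf h_1,\ldots,\mathbf h_j$ be any differences of listed points. Take $k\ge2j$ large enough, and reorder the block of $k$ observations so that $\mathbf h_{t,i}=\boldsymbol\zeta_{t+j+i}-\boldsymbol\zeta_{t+i}\to\mathbf h_i$ for $i=1,\ldots,j$. In this order, define for $\boldsymbol\sigma\in[0,1]^j$

$$\boldsymbol\theta_{t+l}(\boldsymbol\sigma)=\boldsymbol\theta_{t+l}+\frac1{t+l}\sum_{i=1}^j\mathbb 1(i\le l<i+j)\,\sigma_i\mathbf h_{t,i},\qquad 0\le l<k.$$

At a vertex of the cube, these are the sample means obtained by exchanging observations $t+i$ and $t+j+i$ whenever $\sigma_i=1$. Let $g_t(\boldsymbol\sigma)$ be the determinant in (7), with $\boldsymbol\Phi_t'$ formed from the factors $\mathbf I+\gamma_{t+l+1}F\{\boldsymbol\theta_{t+l}(\boldsymbol\sigma)\}$. It vanishes at every vertex, so

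$$\int_{[0,1]^j}\partial_1\cdots\partial_j\,g_t(\boldsymbol\sigma)\,d\boldsymbol\sigma=0. \tag{8}$$

Now $g_t$ is a polynomial in the entries of these $k$ factors, with bounded degree and coefficients. Each factor tends to $\mathbf I$, and its $\boldsymbol\sigma$-derivatives of order $a\ge1$ are $O(t^{-1-a})$. In the product rule, terms that spread the $j$ derivatives over two or more entries are therefore $O(t^{-2-j})$.

In the remaining terms all derivatives fall on one entry of the factor $l=j$, the only factor that depends on every $\sigma_i$. The differential of the determinant at $\mathrm{diag}(\mathbf I_r,0)$ picks out the last diagonal entry. Hence, uniformly in $\boldsymbol\sigma$,

$$t^{j+1}\partial_1\cdots\partial_j\,g_t(\boldsymbol\sigma)\to C\,\mathbf u^\top F^{(j)}(\boldsymbol\theta_0)[\mathbf h_1,\ldots,\mathbf h_j]\,\mathbf v .$$

By (8) this limit is zero. The vectors $\mathbf u$ and $\mathbf v$ do not depend on $j$ or on the $\mathbf h_i$, and $\mathbf u^\top F(\boldsymbol\theta_0)\mathbf v=0$. So the Taylor series of the rational function $\mathbf u^\top F\mathbf v$ at $\boldsymbol\theta_0$ vanishes along the affine hull of the support. Every point of $\mathcal L$ near $\boldsymbol\theta_0$ is a multiple of a nearby point of that hull, as one sees on dividing by its upper left entry. Since $F(c\boldsymbol\theta)=F(\boldsymbol\theta)$, (6) follows. ■

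The last lemma concerns least squares only.

**Lemma 4** *If (6) holds for some nonzero $\mathbf u\in\mathrm{span}(\mathbf M)$ and nonzero $\mathbf v$, then $\mathbf y$ is almost surely an affine function of $\mathbf x$.*

*Proof* Suppose that $\mathbf y$ is not affine in $\mathbf x$. We split the support of $\mathbf x$ into two parts and then contradict (2).

**Step 1: splitting the support.** Let $\boldsymbol\theta=(\mathbf G,\mathbf D)$ range over a small ball of $\mathcal L$ around $\boldsymbol\theta_0=(\mathbf G_0,\mathbf D_0)$, and write $\equiv$ for equality on this ball. A product of rational functions vanishes identically only if a factor does. For a support point $\boldsymbol\zeta=(\widetilde{\mathbf x}\widetilde{\mathbf x}^\top,\widetilde{\mathbf x}\mathbf y^\top)$, put

$$U=(0,\mathbf u^\top)\mathbf G^{-1}\widetilde{\mathbf x},\qquad V=(0,\mathbf v^\top)\mathbf G^{-1}\widetilde{\mathbf x},\qquad \boldsymbol\varepsilon=\mathbf y-\mathbf D^\top\mathbf G^{-1}\widetilde{\mathbf x}.$$

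By the Sherman–Morrison formula, adding $c\boldsymbol\zeta$ to $\boldsymbol\theta$ adds $c'\mathbf G^{-1}\widetilde{\mathbf x}\boldsymbol\varepsilon^\top$ to $\mathbf G^{-1}\mathbf D$, where $c'=c/(1+c\,\widetilde{\mathbf x}^\top\mathbf G^{-1}\widetilde{\mathbf x})$. So (6) gives, for all small $c'$,

$$\{\mathbf m(\boldsymbol\theta)^\top\mathbf u+c'U\boldsymbol\varepsilon\}^\top\{\mathbf m(\boldsymbol\theta)^\top\mathbf v+c'V\boldsymbol\varepsilon\}=0. \tag{9}$$

Suppose $V\not\equiv0$. The quadratic term in (9) gives $U\boldsymbol\varepsilon\equiv\mathbf 0$, and the linear term then gives $\mathbf u^\top\mathbf m(\boldsymbol\theta)\boldsymbol\varepsilon\equiv0$. At $\boldsymbol\theta_0$ the latter reads $\mathbf u^\top\mathbf M\mathbf x=\mathbf u^\top\mathbf m\mathbf y+\text{constant}$. Hence $s=\mathbf u^\top\mathbf M\mathbf x$ lies in a fixed finite set $\mathcal C$ at every support point with $V\not\equiv0$.

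For $\mathbf w\in\{\mathbf u,\mathbf v\}$, consider the proper subspace

$$\mathcal X_{\mathbf w}=\{\mathbf a\in\mathbb R^{p+1}:(0,\mathbf w^\top)\mathbf G^{-1}\mathbf a\equiv0\}.$$

If $\mathcal X_{\mathbf v}\neq\{\mathbf 0\}$, take $\mathbf w=\mathbf v$. Otherwise $V\not\equiv0$ at every support point. One of these points has $\boldsymbol\varepsilon\not\equiv\mathbf 0$, hence $U\equiv0$ and $\widetilde{\mathbf x}\in\mathcal X_{\mathbf u}$, and we take $\mathbf w=\mathbf u$. In both cases $\mathcal X_{\mathbf w}\ne\{\mathbf 0\}$, and the indicator $d=\mathbb 1(\widetilde{\mathbf x}\in\mathcal X_{\mathbf w})$ satisfies

$$s\in\mathcal C\quad\text{almost surely on }\{d=0\}. \tag{10}$$

For $\mathbf a\in\mathcal X_{\mathbf w}$, differentiating the defining identity in the direction $\boldsymbol\zeta$ gives

$$\{(0,\mathbf w^\top)\mathbf G^{-1}\widetilde{\mathbf x}\}\,\{\widetilde{\mathbf x}^\top\mathbf G^{-1}\mathbf a\}\equiv0.$$

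So every $\widetilde{\mathbf x}$ in the support either lies in $\mathcal X_{\mathbf w}$ or is orthogonal to it in the inner product given by $\mathbf G_0^{-1}$. Thus $d\,\widetilde{\mathbf x}=\boldsymbol\Pi\widetilde{\mathbf x}$ almost surely, for a projection $\boldsymbol\Pi$ other than $\mathbf 0$ and $\mathbf I$. It follows that $d$ is not constant, and that $d\varphi$ is almost surely affine in $\mathbf x$ whenever $\varphi$ is.

**Step 2: contradicting (2).** We first note that *an affine function of $\mathbf x$ that almost surely determines $s$ lies in $\mathrm{span}(1,s)$.* Otherwise its slope $\mathbf b$ is orthogonal to some $\boldsymbol\kappa$ with $\boldsymbol\kappa^\top\mathbf M\mathbf u\ne0$. The subspace $\mathrm{span}(\mathbf b)+\{\mathrm{span}(\mathbf M)\cap\boldsymbol\kappa^\perp\}$ then determines $\mathbf M\mathbf x$, so it is sufficient. It has dimension at most $K$ and omits $\mathbf M\mathbf u$, contrary to (2).

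For all but countably many $c$, (10) shows that almost surely $s+cd\in\mathcal C$ exactly when $d=0$. So $s+cd$ determines $d$, and with it $s$. Hence $d\in\mathrm{span}(1,s)$. Since $d$ is not constant, $d$ determines $s$.

Now let $\varphi$ be any affine function, shifted by a constant so that $\varphi\ne0$ almost surely. Each of the affine functions $d\varphi$ and $(1-d)\varphi$ determines $d$, and therefore $s$. Both lie in $\mathrm{span}(1,s)$, and so does their sum $\varphi$. This forces $p=1$, contrary to $1\le K<p$. ■

If $\mathbf x$ has a density, the first derivative at $\boldsymbol\theta_0$ already gives a contradiction. Since $\mathbf m^\top\mathbf v=\mathbf 0$ for $\mathbf v\in\ker(\mathbf M)$, the linear term of (9) is then $V\,\mathbf u^\top\mathbf m\boldsymbol\varepsilon$. Its vanishing confines $\mathbf x$ to finitely many hyperplanes.

## Appendix B. Proof of Theorem 1

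Suppose that $\mathbf y$ is not almost surely affine in $\mathbf x$. By Lemmas 3 and 4, $\delta=0$ almost surely for every initial value determined by the pilot sample. The conclusion follows from (3).

Suppose that $\mathbf y$ is almost surely affine in $\mathbf x$. Least squares then recovers $\mathbf m$ exactly, so $\widehat{\mathbf M}_t=\mathbf M$ for all $t\ge n$. The $K$ leading eigenvectors span $\mathrm{span}(\mathbf M)$, and every $\mathbf A_t$ maps this subspace onto itself. Hence $\widehat{\mathbf B}_t\widehat{\mathbf B}_t^\top=\mathbf P$ for all $t\ge n$. ■
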